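# A Short Convergence Proof for Sparse Linear Regression via Random Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the main theorem of Zhang, Zhang, Jin, Cai, and He (2016), which states that a proximal gradient homotopy method run on a projected data matrix converges geometrically. We write the input of the thresholding step as the target vector plus four terms, each bounded directly from a definition. The regularization parameter of the theorem dominates every coordinate of their sum. Hence no coordinate outside the true support survives, and the theorem follows with its original constants. The accompanying sparsity theorem is not needed for convergence, and follows from the same estimate. A few more lines remove a factor $\sqrt s$ from both the rate and the final error, where $s$ is the sparsity, and show that the projection causes no error floor on noiseless data.

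## Introduction

This study concerns the analysis of a fast algorithm for sparse linear regression. Given a data matrix $X\in\mathbb R^{d\times n}$ and responses $\mathbf y\in\mathbb R^n$, the task is to recover a sparse vector $\boldsymbol\beta_*$ with $X^T\boldsymbol\beta_*\approx\mathbf y$, typically when $d>n$. Proximal gradient methods for the Lasso (Tibshirani 1996),

$$\min_{\boldsymbol\beta\in\mathbb R^d}\ \frac1{2n}\|\mathbf y-X^T\boldsymbol\beta\|_2^2+\lambda\|\boldsymbol\beta\|_1,$$

spend $\mathcal O(nd)$ operations on each step.

Zhang et al. (2016) lower this cost to $\mathcal O(nk+dk)$ by replacing $X$ with a rank-$k$ projection $\widehat X$, and they decrease $\lambda$ after every step. Their Theorem 2 says that the iterates stay sparse. Their Theorem 3, the main result, says that the error decays geometrically down to a level set by the noise and the approximation error.

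An analysis of this method appears to require three things: controlling the wrongly selected coordinates, contracting the error on a changing support, and transferring the assumptions from $X$ to $\widehat X$. We show that one estimate is enough. Our contributions are as follows.

- We prove the convergence theorem one coordinate at a time, without the sparsity theorem. Under its choice of $\lambda$, there are no wrongly selected coordinates to control.
- We avoid a perturbation analysis of $\widehat X$. Since $\widehat X$ is an orthogonal projection of $X$, the cross terms and the bias term of such an analysis are exactly zero.
- The same estimate gives the sparsity theorem, and a convergence theorem with a weaker hypothesis and a smaller error.

## Related Work

We review the two lines of work on which the proof draws, and indicate what is borrowed from each.

### Previous Analyses of Homotopy Methods

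Xiao and Zhang (2013) established a global geometric rate for a proximal gradient homotopy method. Zhang et al. (2015) and Yang et al. (2019) obtained such rates with a single update per value of $\lambda$. The argument of Yang et al. has two stages. It first shows that at most $s$ wrong coordinates pass the threshold, splitting both a test set and the support of the error into pieces. It then contracts the error using a restricted isometry constant of order $3s$. Our proof of the sparsity theorem uses their counting idea, and our proof of the main theorem needs neither stage.

Another approach keeps the threshold above every wrong coordinate. Following the coordinatewise analysis of Maleki (2009), Jiao, Jin, and Lu (2017) showed that the iterates then remain on the true support, with error at most twice the threshold in each coordinate. They assume normalized columns, unit step size and small mutual coherence. Chen et al. (2018) use this "no false positives" principle for learned thresholding. Continuation results under restricted isometry appear in (Hu, Hu, and Yang 2025; Hu, Wang, and Yang 2026).

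The thresholding step in our proof of the main theorem is that of Jiao, Jin, and Lu, and we claim no novelty for it. Our observation is that the theorem of Zhang et al. (2016), although presented with iterates of up to $2s$ nonzero entries, lies in this easier regime with its exact constants.

### Random Projection for Sparse Regression

Yang et al. (2015) accelerate sparse least squares with Johnson–Lindenstrauss transforms. Zhang et al. (2016) instead use the randomized range finder of Halko, Martinsson, and Tropp (2011), and quote a bound on $\|X-\widehat X\|$ from that paper as their Theorem 1. Their own two theorems are deterministic statements in terms of this norm, so we do not need the quoted bound.

Applying an exact-matrix analysis to $\widehat X$ would require first estimating its restricted constants and adding $(X-\widehat X)^T\boldsymbol\beta_*$ to the noise. We replace these steps with the standard Pythagorean identity for orthogonal projections. The original proofs of Zhang et al. (2016) are in a supplement that was not available to us, so our comparisons of technique refer to the published arguments above.

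## Preliminary and Notation

We keep the setting of (Zhang et al. 2016). Let $\mathcal S(\boldsymbol\beta)$ be the support of $\boldsymbol\beta$, and put

$$S=\mathcal S(\boldsymbol\beta_*),\qquad s=|S|\ge1,\qquad A=\frac{X^T}{\sqrt n},\qquad \mathbf r=\frac{\mathbf y-X^T\boldsymbol\beta_*}{\sqrt n},\qquad \varepsilon=\|\mathbf r\|_2 .$$

For an index set $J$, a subscript $J$ selects entries of a vector or columns of a matrix. The spectral norm is written $\|\cdot\|$.

**Definition 1** *(Restricted Eigenvalue)* Let $\gamma_\ell$ be the minimum of $\|A\mathbf v\|_2$ over unit vectors with $\|\mathbf v\|_0\le s$. Let $\gamma_u$ be its maximum over unit vectors with $\|\mathbf v\|_0\le 2s$.

**Definition 2** *(Restricted Correlation)* Let $\rho\ge0$ be the least number such that

$$|\langle A\mathbf v,A\mathbf v'\rangle|\le\rho\,\|A\mathbf v\|_2\|A\mathbf v'\|_2$$

whenever $\mathbf v$ and $\mathbf v'$ have disjoint supports, $\|\mathbf v\|_0\le s$ and $\|\mathbf v'\|_0\le2s$.

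## Sparse Linear Regression via Random Projection

We first recall the method, whose step parameter is $\gamma>0$.

> **Algorithm 1** (Zhang et al. 2016)
>
> 1. Draw a standard Gaussian matrix $Z\in\mathbb R^{d\times k}$ and factor $X^TZ=QR$, where $Q\in\mathbb R^{n\times k}$ has orthonormal columns. Set $\widehat X=XQQ^T$.
> 2. Set $\boldsymbol\beta_0=\mathbf 0$. For $t=0,1,\dots$, with $\lambda_t$ decreasing geometrically to a floor, compute
>
> $$\boldsymbol\beta_{t+1}=\arg\min_{\boldsymbol\beta}\Big\{-\frac1n(\boldsymbol\beta-\boldsymbol\beta_t)^T\widehat X(\mathbf y-\widehat X^T\boldsymbol\beta_t)+\lambda_t\|\boldsymbol\beta\|_1+\frac\gamma2\|\boldsymbol\beta-\boldsymbol\beta_t\|_2^2\Big\}.\tag{1}$$

From the first step, we use only that $P=QQ^T$ is an orthogonal projector. Let $\delta=\|X-\widehat X\|/\sqrt n$ and $\kappa=\max(|\gamma-\gamma_u^2|,|\gamma-\gamma_\ell^2|)$. The constants in the original theorems are

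$$\Lambda=\kappa+\rho\gamma_u^2+(2\gamma_u+\delta)\delta,\qquad N=(\gamma_u+\delta)(\varepsilon+\delta\|\boldsymbol\beta_*\|_2).$$

Our argument produces the smaller constants

$$\bar\Lambda=\kappa+\rho\gamma_u^2+\delta^2\le\Lambda,\qquad \bar N=\gamma_u\varepsilon\le N .$$

### Main Results

We state the results here and prove them in the next section. Theorems 2 and 3 carry the same numbers as in (Zhang et al. 2016). For a fixed $t$, write

$$\mathbf h=\boldsymbol\beta_t-\boldsymbol\beta_*,\qquad \mathbf w=\gamma\mathbf h+\frac1n\widehat X(\mathbf y-\widehat X^T\boldsymbol\beta_t).$$

Thus $\mathbf w/\gamma$ is the error after the gradient step and before thresholding. The following lemma is the only place where the data matrix enters.

**Lemma 1** *If $|\mathcal S(\boldsymbol\beta_t)\setminus S|\le s$, then every index set $J$ with $|J|\le s$ satisfies*

$$\|\mathbf w_J\|_2\le\bar\Lambda\|\mathbf h\|_2+\bar N .$$

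Sets of size $s$ give the sparsity theorem.

**Theorem 2** *If $|\mathcal S(\boldsymbol\beta_t)\setminus S|\le s$ and $\lambda_t\ge\frac2{\sqrt s}\max(N,\Lambda\|\boldsymbol\beta_t-\boldsymbol\beta_*\|_2)$, then $|\mathcal S(\boldsymbol\beta_{t+1})\setminus S|<s$.*

Sets of size one give the main theorem.

**Theorem 3** *Let $\eta=4\sqrt s\,\Lambda/\gamma<1$ and $e_0=4\sqrt s\,N/\gamma$. Suppose that $|\mathcal S(\boldsymbol\beta_t)\setminus S|\le s$ and $\|\boldsymbol\beta_t-\boldsymbol\beta_*\|_2\le\max(e_0,\theta_t)$, and take*

$$\lambda_t=2\max\big(N,\ \Lambda\max(e_0,\theta_t)\big).$$

*Then, with $\theta_{t+1}=\eta\theta_t$,*

$$\|\boldsymbol\beta_{t+1}-\boldsymbol\beta_*\|_2\le\max(e_0,\theta_{t+1})\qquad\text{and}\qquad\mathcal S(\boldsymbol\beta_{t+1})\subseteq S .$$

*In particular, if $\theta_0\ge\|\boldsymbol\beta_*\|_2$, Algorithm 1 with these parameters satisfies $\|\boldsymbol\beta_t-\boldsymbol\beta_*\|_2\le\max(e_0,\eta^t\theta_0)$ and $\mathcal S(\boldsymbol\beta_t)\subseteq S$ for all $t$.*

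The support inclusion is an addition to the original conclusion. The condition $|\mathcal S(\boldsymbol\beta_t)\setminus S|\le s$ is implicit in the original statement, having been asserted for all iterates just before it. It places no restriction on the run, as the last sentence of the theorem shows. The example after the proofs shows that it cannot be omitted for an arbitrary vector $\boldsymbol\beta_t$.

Finally, a smaller regularization parameter gives a better guarantee. This result is not used in proving the previous two.

**Theorem 4** *Let $\bar\eta=4\bar\Lambda/\gamma<1$, $\bar e=4\gamma_u\varepsilon/\gamma$ and $\theta_0\ge\|\boldsymbol\beta_*\|_2$. Run Algorithm 1 with $\lambda_t=\frac2{\sqrt s}\max(\bar N,\bar\Lambda\bar\eta^t\theta_0)$. Then, for all $t$,*

$$\|\boldsymbol\beta_t-\boldsymbol\beta_*\|_2\le\max(\bar e,\bar\eta^t\theta_0)\qquad\text{and}\qquad|\mathcal S(\boldsymbol\beta_t)\setminus S|<s .$$

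Here $\bar\eta\le\eta/\sqrt s$ and $\bar e\le e_0/\sqrt s$. Rates without the factor $\sqrt s$ were already known for the exact matrix under restricted isometry (Yang et al. 2019). Theorem 4 gives one for the projected matrix, with a floor $\bar e$ that does not involve $\delta$. In particular, if $\bar\eta<1$ and $\varepsilon=0$, the iterates converge to $\boldsymbol\beta_*$ even when $\widehat X\ne X$.

## Proofs of the Main Results

Problem (1) separates over coordinates. Completing the square gives $\gamma\boldsymbol\beta_{t+1}=\operatorname{soft}(\gamma\boldsymbol\beta_*+\mathbf w)$, where $\operatorname{soft}(z)=\operatorname{sign}(z)(|z|-\lambda_t)_+$ acts entrywise. Since $|\operatorname{soft}(z)-z|\le\lambda_t$, the scaled error $\mathbf u=\gamma(\boldsymbol\beta_{t+1}-\boldsymbol\beta_*)$ obeys

$$|u_i|\le|w_i|+\lambda_t\quad(i\in S),\qquad\quad |u_i|=(|w_i|-\lambda_t)_+\quad(i\notin S).\tag{2}$$

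**Proof of Lemma 1** Put $E=(I-P)A$, so that $\|E\|=\delta$. As $P=P^T=P^2$, we have $\mathbf w=\gamma\mathbf h+A^TP(\mathbf r-A\mathbf h)$ and $A^TPA=A^TA-E^TE$. Therefore

$$\mathbf w_J=(\gamma I-A_J^TA_J)\mathbf h_J\;-\;A_J^TA_{J^c}\mathbf h_{J^c}\;+\;E_J^TE\mathbf h\;+\;A_J^TP\mathbf r .$$

The norms of the four terms are at most, in order:

- $\kappa\|\mathbf h\|_2$, because the eigenvalues of $A_J^TA_J$ lie in $[\gamma_\ell^2,\gamma_u^2]$;
- $\rho\gamma_u^2\|\mathbf h\|_2$, because $\|\mathbf h\|_0\le2s$, so $|\langle A_J\mathbf v,A_{J^c}\mathbf h_{J^c}\rangle|\le\rho\cdot\gamma_u\cdot\gamma_u\|\mathbf h\|_2$ for every unit vector $\mathbf v$;
- $\delta^2\|\mathbf h\|_2$, because $\|E_J\|\le\|E\|=\delta$;
- $\gamma_u\varepsilon$, because $\|A_J\|\le\gamma_u$ and $\|P\mathbf r\|_2\le\varepsilon$. ∎

**Proof of Theorem 3** Lemma 1 with $J=\{i\}$ gives $|w_i|\le\Lambda\max(e_0,\theta_t)+N\le\lambda_t$ for every $i$. By (2), $u_i=0$ outside $S$ and $|u_i|\le2\lambda_t$ on $S$. Hence $\mathcal S(\boldsymbol\beta_{t+1})\subseteq S$, and

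$$\|\boldsymbol\beta_{t+1}-\boldsymbol\beta_*\|_2\le\frac{2\sqrt s\,\lambda_t}{\gamma}=\max(e_0,\eta e_0,\eta\theta_t)=\max(e_0,\theta_{t+1}).$$

The last assertion follows by induction from $\boldsymbol\beta_0=\mathbf 0$. ∎

This completes the proof of the main theorem. We turn to the other two statements.

**Proof of Theorem 2** The assumption on $\lambda_t$ implies

$$\bar\Lambda\|\mathbf h\|_2+\bar N\le\sqrt s\,\lambda_t .\tag{3}$$

By (2), every index in $F=\mathcal S(\boldsymbol\beta_{t+1})\setminus S$ has $|w_i|>\lambda_t$. A set $J$ of $s$ such indices would have $\|\mathbf w_J\|_2>\sqrt s\,\lambda_t$, contradicting Lemma 1 and (3). So $|F|<s$. ∎

**Proof of Theorem 4** Both claims hold at $t=0$. Assume that they hold at $t$. Since $\bar\Lambda\bar e=\bar\eta\bar N\le\bar N$, each of $\bar\Lambda\|\mathbf h\|_2$ and $\bar N$ is at most $\sqrt s\,\lambda_t/2$. Thus (3) holds, and the preceding argument gives $|F|<s$.

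By Lemma 1 and (3), $\sum_{i\in J}(w_i^2-\lambda_t^2)\le0$ whenever $|J|=s$. Averaging over all $s$-element subsets of $S\cup F$ gives

$$\sum_{i\in S\cup F}(w_i^2-\lambda_t^2)\le0 .\tag{4}$$

The vector $\mathbf u$ vanishes outside $S\cup F$. By (2), and because $|w_i|>\lambda_t$ on $F$,

$$\begin{aligned}
u_i^2&\le(|w_i|+\lambda_t)^2\le2(w_i^2-\lambda_t^2)+4\lambda_t^2 &&(i\in S),\\
u_i^2&=(|w_i|-\lambda_t)^2\le2(w_i^2-\lambda_t^2) &&(i\in F).
\end{aligned}$$

Summing and using (4), we get $\|\mathbf u\|_2^2\le4s\lambda_t^2$. Hence

$$\|\boldsymbol\beta_{t+1}-\boldsymbol\beta_*\|_2\le\frac{2\sqrt s\,\lambda_t}{\gamma}=\max(\bar e,\bar\eta^{t+1}\theta_0),$$

which completes the induction. ∎

## Example Study

We now check that making the sparsity condition explicit in Theorem 3 is necessary: the one-step bound is false for arbitrary dense $\boldsymbol\beta_t$.

**Dataset** Let $d=256$, $n=255$ and $\mu=1/255$. Take the columns of $A$ to be the unit vertices of a regular simplex centered at the origin. Then $A^TA=(1+\mu)I-\mu\mathbf 1\mathbf 1^T$ and $A\mathbf 1=\mathbf 0$. Let $\boldsymbol\beta_*=(1,0,\dots,0)^T$ and $\mathbf y=X^T\boldsymbol\beta_*$.

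**Parameter setting** Take $k=n$ and $\gamma=1$. Then $s=1$, $\delta=\varepsilon=e_0=0$, $\gamma_\ell=1$ and $\gamma_u^2=1+\mu$. For a unit vector $\mathbf v'$ with at most two nonzero entries, $\|A\mathbf v'\|_2\ge\sqrt{1-\mu}$, and the inner product of $A\mathbf v'$ with any column outside the support of $\mathbf v'$ is at most $\sqrt2\,\mu$ in absolute value. So $\rho\le\mu\sqrt{2/(1-\mu)}$, which gives $\Lambda<3\mu<1/64$ and $\eta<1/16$.

**Result** Let $\boldsymbol\beta_t=\boldsymbol\beta_*+\mathbf 1$ and $\theta_t=\|\mathbf 1\|_2=16$, so that $\lambda_t=32\Lambda<1/2$. The gradient vanishes at $\boldsymbol\beta_t$, and hence $\boldsymbol\beta_{t+1}-\boldsymbol\beta_*=(1-\lambda_t)\mathbf 1$. This vector has norm greater than $8$, whereas $\max(e_0,\eta\theta_t)<1$.

## Conclusion

We have derived the convergence and sparsity theorems of Zhang et al. (2016), with their original constants, from one four-term identity and the formula for soft thresholding. Applied to single coordinates, the identity gives geometric convergence and shows that the iterates never leave the true support. Applied to sets of $s$ coordinates, it gives the sparsity bound, a rate without the factor $\sqrt s$, and an error floor independent of the projection.
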